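\documentclass[a4paper]{article}

\usepackage{amsfonts,amsmath,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\var}{{\rm Var}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A short proof of the variance bounds for intrinsic volumes
of random polytopes in smooth convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $K_n$ be the convex hull of $n$ independent uniform points of a convex body
$K\subset\R^d$, $d\geq 2$, whose boundary is $C^2$ with positive Gaussian curvature.
B\'ar\'any, Fodor and V\'{\i}gh showed that the variance of each intrinsic volume
$V_s(K_n)$, $1\leq s\leq d$, has order $n^{-(d+3)/(d+1)}$. We give a short proof of both
bounds. It needs only that a ball rolls freely in $K$ and that $K$ slides freely in a
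ball. The variance is estimated from both sides by the effect of adding one point, and
this effect is controlled by support functions, through the Steiner formula, its local
version, and the monotonicity of mixed volumes.
\end{abstract}

\section{Notation}

Fix integers $d\geq 2$ and $1\leq s\leq d$. The unit ball and the unit sphere of $\R^d$
are $B$ and $S$, and $du$ refers to spherical Lebesgue measure. We write $V$ for volume,
$\kappa_j$ for the volume of the $j$-dimensional unit ball, $|X|$ for the cardinality of a
finite set, and $\I(\cdot)$ for an indicator. Square brackets denote convex hulls.

The letters $P$ and $Q$ stand for nonempty compact convex sets, and
$h_P(u)=\max_{x\in P}\langle x,u\rangle$ is the support function of $P$. The
{\em intrinsic volumes} $V_j$ are defined by the Steiner formula
\begin{equation}\label{steiner}
V(P+\lambda B)=\sum_{j=0}^d\lambda^{d-j}\kappa_{d-j}V_j(P),\qquad \lambda\geq0.
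\end{equation}
They are monotone under inclusion, so the increment
$$D(P,x)=V_s([P,x])-V_s(P)$$
is nonnegative.

Throughout, $K$ is a convex body, that is, a compact convex set with interior points. Its
boundary is $C^2_+$ if it is $C^2$ and has positive Gaussian curvature everywhere. We say
that $K$ satisfies the {\em rolling condition} if there are $0<r\leq R$ such that
\begin{equation}\label{roll}
p-ru+rB\ \subset\ K\ \subset\ p-Ru+RB
\end{equation}
whenever $u$ is an outer unit normal at $p\in\partial K$. By Blaschke's rolling theorem
\cite[Section~3.2]{Sch}, every body with $C^2_+$ boundary satisfies it, with $r$ and $R$
the smallest and the largest principal radius of curvature.

The relation $f\ll g$ means $f\leq cg$, and $f\approx g$ means $f\ll g\ll f$. Here and
below $c,c_1,c_2$ are positive constants depending only on $K$ and $d$. Estimates that
involve $n$ are asserted for all sufficiently large $n$.

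\section{History and results}

Let $x_1,x_2,\ldots$ be independent and uniformly distributed in $K$, and put
$K_n=[x_1,\ldots,x_n]$. If $\partial K$ is $C^2_+$, then
$n^{2/(d+1)}(V_s(K)-\E V_s(K_n))$ converges to
\begin{equation}\label{mean}
L_s(K)=c_{d,s}V(K)^{\frac2{d+1}}\int_{\partial K}
\sigma_{d-1}(x)^{\frac1{d+1}}\sigma_{d-s}(x)\,dx,
\end{equation}
where $\sigma_j$ is the $j$th normalized elementary symmetric function of the principal
curvatures and $c_{d,s}>0$ depends only on $d$ and $s$. B\'ar\'any \cite{Bar92} proved this
with one more derivative, and Reitzner \cite{Rei04} proved it as stated.

For the variance of the volume, an upper bound of order $n^{-(d+3)/(d+1)}$ was found by
K\"ufer \cite{Kuf} for the ball and by Reitzner \cite{Rei03} for $C^2_+$ bodies. Reitzner
\cite{Rei05} also supplied the matching lower bound. B\"or\"oczky, Fodor, Reitzner and
V\'{\i}gh \cite{BFRV} obtained the same order for the mean width in bodies with a rolling
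ball. B\'ar\'any, Fodor and V\'{\i}gh \cite{BFV} then covered all intrinsic volumes, with a
detailed proof for the ball and an outline for $C^2_+$ bodies. Exact variance asymptotics
were obtained later for Poisson polytopes in the ball \cite{CSY} and for the volume in
sufficiently smooth bodies \cite{CY}.

The lower bound of \cite{BFV} places special configurations of $d+1$ points in many
disjoint caps, studies their normal cones and projections, and adds up conditional
variances. The upper bound expands the Efron--Stein inequality over pairs of facets of
pairs of projections. It then uses a floating body estimate and the Economic Cap Covering
Theorem \cite{BL}. These schemes are still in use for related models; see Fodor and
Gr\"unfelder \cite{FG} for both, and Pafis and Pandis \cite{PP} for the lower bound.

Other methods are known for parts of the problem. Th\"ale, Turchi and Wespi \cite{TTW}
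bound the moments of $D(K_n,x_{n+1})$ quickly by floating bodies and projections, but lose
logarithmic factors. Lachi\`eze-Rey, Schulte and Yukich \cite{LSY} avoid such losses by
means of stabilization theory. Schulte and Trapp \cite{ST} derive lower bounds for Poisson
polytopes in the ball from a reversed Poincar\'e inequality, which requires estimates of
second order differences.

Our purpose is to give a short proof of the following statement. For $C^2_+$ bodies it is
the main result of \cite{BFV} (Theorems~1 and~2 there).

\begin{theorem}\label{main}
Let $K\subset\R^d$, $d\geq2$, be a convex body with $C^2_+$ boundary or, more generally,
one that satisfies the rolling condition (\ref{roll}). Then, for $s=1,\ldots,d$,
$$\var V_s(K_n)\approx n^{-\frac{d+3}{d+1}}\qquad\text{as } n\to\infty.$$
\end{theorem}

Under the rolling condition, the upper bound for $s=d$ is due to Bak\'o-Szab\'o and Fodor;
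see \cite[Theorem~9]{FG}. For completeness we also deduce the strong law of \cite{BFV}.
Only this deduction uses the limit (\ref{mean}).

\begin{theorem}\label{strong}
Let $K\subset\R^d$, $d\geq2$, be a convex body with $C^2_+$ boundary. Then, for
$s=1,\ldots,d$, almost surely
$$\lim_{n\to\infty}n^{\frac2{d+1}}\bigl(V_s(K)-V_s(K_n)\bigr)=L_s(K).$$
\end{theorem}

Two observations make the proof short. First, the linear part of the Hoeffding
decomposition of $V_s(K_n)$ already has variance of the right order, and a mixed volume
inequality shows this without any special configuration of points. Second, the upper bound
follows from the deterministic inequality
$$\int_K D(P,x)^2\,dx\ll\int_S\bigl(h_K(u)-h_P(u)\bigr)^{d+2}\,du,\qquad P\subset K,$$
valid under (\ref{roll}). After it, one needs only the probability that a single cap is
empty. We use no projections, facets, floating bodies or cap coverings, and the argument is
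the same for every $s$ and every $K$ in Theorem~\ref{main}.

Several ingredients are borrowed. The Efron--Stein inequality was brought to random
polytopes by Reitzner \cite{Rei03}. The projection bound for the variance goes back to
Hoeffding \cite{Hoe}; its Poisson analogue is discussed in \cite[(1.2)]{ST}. The process
$h_K-h_{K_n}$ is a main object of \cite{CSY} in the Poisson setting. In the plane, Pardon
\cite{Par} and Th\"ale \cite{Tha} control the hull locally by the empty cap in a given
direction.

\section{Tools}

From now on $K$ satisfies (\ref{roll}). After scaling and translating, we assume that
$V(K)=1$ and $rB\subset K$. We collect two inequalities for the variance, some textbook
formulas, and a lemma on caps.

Put $g(x)=\E D(K_n,x)$ for $x\in K$. Then
\begin{equation}\label{sandwich}
\var g(x_{n+1})\ \leq\ \frac{\var V_s(K_{n+1})}{n+1}\ \leq\ \E\int_K D(K_n,x)^2\,dx.
\end{equation}
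The last term equals $\E(V_s(K_{n+1})-V_s(K_n))^2$, so the second inequality is that of
Efron and Stein \cite{ES}, in the form used in \cite{Rei03}. For the first, let
$f=V_s(K_{n+1})-\E V_s(K_{n+1})$ and $f_i=\E(f\,|\,x_i)$, $1\leq i\leq n+1$. The $f_i$ are
independent and centred, and $\E(ff_i)=\E f_i^2$. By symmetry,
$$0\leq\E\Bigl(f-\sum_if_i\Bigr)^2=\E f^2-(n+1)\E f_{n+1}^2,$$
and $f_{n+1}$ differs from $g(x_{n+1})$ by a constant.

The next facts can be found in \cite[Sections~4.2 and~5.1]{Sch}. The {\em area measures}
$S_j(P,\cdot)$, $0\leq j\leq d-1$, are nonnegative Borel measures on $S$, weakly continuous
in $P$, of total mass $d\kappa_{d-j}\binom dj^{-1}V_j(P)$. For a Borel set
$\omega\subset S$, the local parallel set
$$M(P,\omega)=\{p+\tau v:\ p\in P,\ v\in\omega,\ \langle p,v\rangle=h_P(v),\ 0<\tau\leq1\}$$
satisfies the local Steiner formula
\begin{equation}\label{local}
V(M(P,\omega))=\frac1d\sum_{j=0}^{d-1}\binom dj S_j(P,\omega).
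\end{equation}
The mixed volume of $Q$, $s-1$ copies of $P$ and $d-s$ copies of $B$ is
$$W(Q,P)=\frac1d\int_S h_Q(u)\,S_{s-1}(P,du).$$
It is monotone in both sets, and $W(P,P)=\kappa_{d-s}\binom ds^{-1}V_s(P)$. For $Q=[P,x]$
the inequality $W(Q,Q)\geq W(Q,P)$ therefore gives
\begin{equation}\label{below}
D(P,x)\gg\int_S\bigl(h_{[P,x]}(u)-h_P(u)\bigr)\,S_{s-1}(P,du).
\end{equation}
In the other direction, every term of (\ref{steiner}) is monotone in $P$, and so
\begin{equation}\label{above}
D(P,x)\ll V\bigl(([P,x]+B)\setminus(P+B)\bigr).
\end{equation}

It is convenient to measure a cap by the square root of its height. For $x\in K$,
$P\subset K$, $u\in S$ and $t\geq0$, let
\begin{gather*}
w_x(u)=\sqrt{h_K(u)-\langle x,u\rangle},\qquad
w_P(u)=\min_{x\in P}w_x(u)=\sqrt{h_K(u)-h_P(u)},\\
C(u,t)=\{x\in K:\ w_x(u)\leq t\}.
\end{gather*}
Thus $C(u,t)$ is the cap cut off at depth $t^2$ in direction $u$. Note that
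$w_x\leq\sqrt{2R}$. The following estimates are of a standard kind. Part (iii) is a form
of Glaeser's inequality \cite{Gla} for the square root of a nonnegative function.

\begin{lemma}\label{caps}
For $x\in K$, $u,v\in S$ and $t\geq0$ the following hold.
\begin{itemize}
\item[(i)] The cap $C(u,t)$ has diameter $\ll t$ and volume $\ll t^{d+1}$. If
$t\leq\sqrt{2R}$, its volume is also $\gg t^{d+1}$.
\item[(ii)] $\|u-v\|\ll w_x(u)+w_x(v)$.
\item[(iii)] $|w_x(u)-w_x(v)|\leq\sqrt{R/2}\,\|u-v\|$, and likewise for $w_P$ when
$P\subset K$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p\in\partial K$ have outer normal $u$, so that $w_x(u)^2=\langle p-x,u\rangle$.
Squaring $\|x-p+Ru\|\leq R$ gives
\begin{equation}\label{near}
\|x-p\|\leq\sqrt{2R}\,w_x(u).
\end{equation}

(i) By (\ref{near}), the cap lies in the ball $p+\sqrt{2R}\,tB$. It also lies in a slab of
width $t^2$, and the upper bounds follow. If $t\leq\sqrt r$, the inner ball in (\ref{roll})
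shows that the cap contains a circular cone of height $t^2$ and radius $\sqrt r\,t$. The
range $\sqrt r\leq t\leq\sqrt{2R}$ follows by monotonicity in $t$.

(ii) The set $\{y:y+rB\subset K\}+rB$ is convex and contains $\partial K$, hence it
contains $x$. Write $x=y+rb$ with $y+rB\subset K$ and $b\in B$. Then
$$w_x(u)^2\geq r(1-\langle b,u\rangle)\geq\frac r2\|u-b\|^2.$$
The same holds for $v$, and we apply the triangle inequality.

(iii) The outer ball gives
$h_K(v)\leq\langle p-Ru,v\rangle+R=\langle p,v\rangle+\frac R2\|u-v\|^2$. So, by
(\ref{near}),
\begin{align*}
w_x(v)^2&\leq w_x(u)^2+\langle p-x,v-u\rangle+\frac R2\|u-v\|^2\\
&\leq\bigl(w_x(u)+\sqrt{R/2}\,\|u-v\|\bigr)^2.
\end{align*}
Now exchange $u$ and $v$. Taking the minimum over $x\in P$ preserves the Lipschitz
constant.
\end{proof}

This proof used only (\ref{roll}). Hence the lemma also applies to $K+B$, which satisfies
(\ref{roll}) with radii $r+1$ and $R+1$.

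\section{Proof of the lower bound in Theorem~\ref{main}}

We show that $g$ is on average $\gg1/n$ in a thin boundary layer, while it is exponentially
small deep inside $K$.

For $0<t<\sqrt r$ let $A=\bigcup_{u\in S}C(u,t)$. If $0\leq\lambda<1-t^2/r$ and
$x\in\lambda K$, then $w_x(u)^2\geq(1-\lambda)h_K(u)>t^2$ for every $u$. Thus $A$ misses
$\lambda K$, and
\begin{equation}\label{layer}
V(A)\leq1-(1-t^2/r)^d\ll t^2.
\end{equation}

\begin{lemma}\label{lower}
If $P$ is the convex hull of a nonempty finite set $X\subset K$, then
\begin{align}
\int_AD(P,x)\,dx&\gg t^{d+3}\,S_{s-1}(P,\{w_P>t\}),\label{gain}\\
S_{s-1}(P,\{w_P\leq t\})&\ll t^{d-1}\,|X\cap A|.\label{loss}
\end{align}
\end{lemma}

\begin{proof}
Suppose that $w_P(u)>t$. For every $x$ in the cap $C(u,t/2)\subset A$ we have
$$h_{[P,x]}(u)-h_P(u)=w_P(u)^2-w_x(u)^2\geq\tfrac34t^2,$$
and this cap has volume $\gg t^{d+1}$. Integrating (\ref{below}) over $x\in A$ and changing
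the order of integration gives (\ref{gain}).

Since $w_P=\min_{z\in X}w_z$, the set $\{w_P\leq t\}$ is the union of the sets
$\omega_z=\{w_z\leq t\}$ with $z\in X\cap A$. Fix such a $z$ and some $u\in\omega_z$, and
let $p+\tau v$ be as in the definition of $M(P,\omega_z)$. Then
$w_p(v)\leq w_z(v)\leq t$, so both $p$ and $z$ lie in $C(v,t)$. Parts (i) and (ii) of
Lemma~\ref{caps} give $\|p-z\|\ll t$ and $\|v-u\|\ll t$. Hence $M(P,\omega_z)$ lies within
distance $\ll t$ of the unit segment $[z,z+u]$, and its volume is $\ll t^{d-1}$. By
(\ref{local}), $S_{s-1}(P,\omega_z)\ll t^{d-1}$. Summing over $z$ gives (\ref{loss}).
\end{proof}

Fix a $d$-simplex in the interior of $K$, small balls about its vertices, and a small ball
$B_0$ about its centroid. If each vertex ball contains one of $x_1,\ldots,x_n$, then
$B_0\subset K_n$. So $\Prob(B_0\not\subset K_n)\ll e^{-cn}$. Since $D(K_n,y)\leq V_s(K)$,
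and $D(K_n,y)=0$ for $y\in K_n$, it follows that
\begin{equation}\label{inside}
g(y)\ll e^{-cn}\qquad\text{for } y\in B_0.
\end{equation}
It also follows that $\E V_{s-1}(K_n)\geq\frac12V_{s-1}(B_0)$, so the expected total mass
of $S_{s-1}(K_n,\cdot)$ is at least some $c_1$. The expected number of sample points in $A$
is $nV(A)\ll nt^2$. Therefore (\ref{loss}) yields
$$\E\,S_{s-1}(K_n,\{w_{K_n}>t\})\geq c_1-c_2nt^{d+1}.$$
Choose $t$ so that $c_2nt^{d+1}=c_1/2$. Then $t\approx n^{-1/(d+1)}$, and (\ref{gain})
gives $\int_Ag(x)\,dx\gg t^{d+3}$. For $y\in B_0$, the Cauchy--Schwarz inequality,
(\ref{layer}) and (\ref{inside}) now show that
$$\int_A(g(x)-g(y))^2\,dx\geq\frac1{V(A)}\Bigl(\int_Ag(x)\,dx-V(A)g(y)\Bigr)^2
\gg t^{2d+4}.$$
Integrate this over $y\in B_0$. By the first inequality in (\ref{sandwich}),
$$\var V_s(K_{n+1})\geq\frac{n+1}2\int_K\int_K(g(x)-g(y))^2\,dx\,dy
\gg nt^{2d+4}\approx n^{-\frac{d+3}{d+1}}.$$

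\section{Proof of the upper bound in Theorem~\ref{main}}

We first prove the deterministic inequality announced in Section~2.

\begin{lemma}\label{upper}
For every nonempty compact convex set $P\subset K$,
$$\int_KD(P,x)^2\,dx\ll\int_Sw_P(u)^{2d+4}\,du.$$
\end{lemma}

\begin{proof}
The integrand on the left vanishes on $P$, so fix $x\in K\setminus P$. Consider the compact
set
$$N=\{v\in S:\ \langle x,v\rangle\geq h_P(v)\}=\{w_x\leq w_P\}.$$
Since $x$ can be strictly separated from $P$, the function $w_P$ attains a positive maximum
$t=w_P(u_0)$ on $N$. We claim that
\begin{equation}\label{onecap}
D(P,x)\ll t^{d+1}.
\end{equation}

Let $y\in([P,x]+B)\setminus(P+B)$. Separating $y$ from $P+B$, we find $v\in S$ with
$$h_P(v)+1<\langle y,v\rangle\leq h_{[P,x]}(v)+1.$$
This forces $v\in N$. As $w_x\leq t$ on $N$, Lemma~\ref{caps}(ii) gives $\|v-u_0\|\ll t$.
Let $\widetilde w_y$ be defined like $w_y$, with $K+B$ in place of $K$. Then
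$$\widetilde w_y(v)^2=h_K(v)+1-\langle y,v\rangle<w_P(v)^2\leq t^2,$$
so $\widetilde w_y(u_0)\ll t$ by Lemma~\ref{caps}(iii) for $K+B$. Thus all such $y$ lie in
one cap of $K+B$, whose volume is $\ll t^{d+1}$ by Lemma~\ref{caps}(i). Now (\ref{onecap})
follows from (\ref{above}).

Next, the vectors $u\in S$ with $\|u-u_0\|\leq t/\sqrt{2R}$ form a set of measure
$\gg t^{d-1}$, because $t\leq\sqrt{2R}$. By Lemma~\ref{caps}(iii), they satisfy
$w_P(u)\geq t/2$ and $w_x(u)\leq3t/2$, and hence $x\in C(u,3w_P(u))$. Consequently
$$D(P,x)^2\ll t^{d+3}\,t^{d-1}\ll\int_Sw_P(u)^{d+3}\,\I\bigl(x\in C(u,3w_P(u))\bigr)\,du.$$
Integrate over $x$, and use $V(C(u,3w_P(u)))\ll w_P(u)^{d+1}$.
\end{proof}

Fix $u\in S$. The event $w_{K_n}(u)>t$ says that $C(u,t)$ contains none of
$x_1,\ldots,x_n$, and it is impossible for $t\geq\sqrt{2R}$. By Lemma~\ref{caps}(i), its
probability is at most $\exp(-cnt^{d+1})$ for all $t\geq0$. Hence
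$$\E\,w_{K_n}(u)^{2d+4}\ll\int_0^\infty t^{2d+3}e^{-cnt^{d+1}}\,dt\ll n^{-\frac{2d+4}{d+1}}.$$
The second inequality in (\ref{sandwich}) and Lemma~\ref{upper} give
$$\var V_s(K_{n+1})\ll n\cdot n^{-\frac{2d+4}{d+1}}=n^{-\frac{d+3}{d+1}}.$$
This completes the proof of Theorem~\ref{main}.

\section{Proof of Theorem~\ref{strong}}

We use the subsequence argument of \cite{Rei03} and \cite{BFV}. Put
$Y_n=V_s(K)-V_s(K_n)$ and $a=2/(d+1)$. For $\varepsilon>0$, Theorem~\ref{main} and
Chebyshev's inequality give
$$\Prob\bigl(n^a|Y_n-\E Y_n|\geq\varepsilon\bigr)\ll\varepsilon^{-2}n^{-\frac{d-1}{d+1}}
\leq\varepsilon^{-2}n^{-1/3}.$$
This is summable along $n_k=k^4$. Since $n^a\E Y_n\to L_s(K)$, the Borel--Cantelli lemma
shows that $n_k^aY_{n_k}\to L_s(K)$ almost surely. The sequence $Y_n$ is nonnegative and
nonincreasing, so
$$n_k^aY_{n_{k+1}}\leq n^aY_n\leq n_{k+1}^aY_{n_k}\qquad\text{for } n_k\leq n\leq n_{k+1}.$$
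As $n_{k+1}/n_k\to1$, both outer terms tend to $L_s(K)$ almost surely, and the theorem
follows.

\end{document}
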